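\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ca}{\textsf{CA}}
\newcommand{\oca}{\textsf{OCA}}
\newcommand{\st}{\textsf{st}}
\newcommand{\tr}{\textsf{tr}}
\newcommand{\dfa}{\textsf{dfa}}
\newcommand{\border}{\texttt{\#}}
\newcommand{\dollar}{\texttt{\$}}

\newenvironment{problem}[1]
  {\begin{quote}\noindent\textbf{\itshape#1}\par\medskip\itshape}
  {\end{quote}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Tight Bounds on the Size of Inferred Cellular Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The size of one- and two-way cellular automata inferred from \emph{intervals} is studied. An interval $(w,w',i)$ demands that the word $w$ turn into $w'$ in $i$ steps. For a set of intervals of total size $n$, with distances in unary, Kutrib, McQuillan, Raucci, and Wendlandt construct a compatible automaton in polynomial time if there is one. It can have $\Theta(n^2)$ states and transitions.

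We determine how far this size can be reduced. In the worst case $\Omega(n)$ states and transitions are necessary, and a compatible automaton with $O(n)$ states and $O(n)$ transitions can be found in polynomial time whenever any exists. For every $\varepsilon>0$, little more can be guaranteed even on inputs for which $n^\varepsilon$ transitions suffice. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm always stays below $n^{1-\varepsilon}$ states or transitions on them, already over three letters. If one-way functions exist, then over growing alphabets none always stays below $cn$ transitions, for some $c>0$ depending on $\varepsilon$.
\end{abstract}

\section{Introduction}

A model inferred from data is usually wanted to be small. For deterministic finite automata (DFA) it is well understood how small it can be made. The prefix tree of a sample of size $n$ is a consistent DFA with $O(n)$ states. Finding a smallest one is $\mathsf{NP}$-hard~\cite{gold}, and so is approximating it within any polynomial~\cite{pw}. Chalermsook, Laekhanukit, and Nanongkai~\cite{cln} proved hardness of approximation within $n^{1-\varepsilon}$, so the prefix tree is nearly the best that can be guaranteed. Prefix-closed samples were recently studied in~\cite{dys}.

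For cellular automata, rules have been reconstructed from observations with gaps in time by search methods over a given state set~\cite{bolt,elser}. Kutrib, McQuillan, Raucci, and Wendlandt~\cite{kmrw} let the state set be part of the solution. Their data are intervals $(w,w',i)$, and an automaton is compatible with an interval if it transforms $w$ into $w'$ in exactly $i$ steps. They showed that, for distances $i$ in unary, the existence of a compatible two-way ($\ca$) or one-way ($\oca$) cellular automaton is $\mathsf{P}$-complete, and that one can be constructed in polynomial time.

Their automaton is the counterpart of the prefix tree. It may spend a state and a transition on every position of a space-time diagram, and on inputs of size $n$ it can have $n^2/9$ of each (Example~\ref{ex:square}). The descriptional complexity of cellular automata has been investigated extensively for language acceptors~\cite{km}. For interval inference, we know of no earlier bound below the area of the diagrams, and of no earlier hardness result for minimization.

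Here, we show that the right worst-case bound is the \emph{perimeter} of the diagrams. We begin with lower bounds. A simple example needs $n-4$ states and transitions. Next, we consider inputs for which $n^\varepsilon$ transitions suffice. Unless $\mathsf{P}=\mathsf{NP}$, they cannot be told apart in polynomial time from inputs that need $n^{1-\varepsilon}$ states, over two letters for $\ca$ and three for $\oca$. The new step is a set of intervals that forces every compatible automaton to simulate a DFA in one moving cell. We combine it with the graph product method of~\cite{cln}. If one-way functions exist and the alphabet may grow, then no polynomial-time algorithm achieves even $o(n)$ transitions on all such inputs. This uses the familiar argument that a good compressor would break pseudorandom functions~\cite{ggm,kc}.

Our main result is the matching construction. Every interval set that has a compatible automaton has one with $O(n)$ states and $O(n)$ transitions, and it can be found in polynomial time. We first show that the automaton obtained by merging states only when forced is rigid: all but $O(n)$ of its states determine their surroundings in the diagrams. We then erase all but $O(n)$ states, and restore the connections between the remaining ones by signals that do not cross. Signals are a standard tool~\cite{mt}. What has to be arranged is that one system of signals serves all occurrences of a state in all diagrams at once. The construction extends to the case where some transitions are prescribed.

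\section{Preliminaries}

The empty word is $\lambda$, and $w^R$ is the reversal of $w$. We write $\log$ for the binary logarithm.

A $\ca$ has a finite state set $Q$, a boundary symbol $\border\notin Q$, and a partial transition function $\delta\colon (Q\cup\{\border\})\times Q\times(Q\cup\{\border\})\to Q$. Its global function $\Delta$ maps $a_1\cdots a_m\in Q^+$ to the word whose $c$th symbol is $\delta(a_{c-1},a_c,a_{c+1})$, where $a_0=a_{m+1}=\border$. For an $\oca$ the first argument is absent, and the $c$th symbol is $\delta(a_c,a_{c+1})$. The \emph{number of transitions} is the size of the domain of $\delta$. Accepting states play no role.

We use the terminology of~\cite{kmrw}. A \emph{state interval set} is a finite non-empty set $\rho$ of triples $(w_j,w_j',i_j)$. The \emph{source} $w_j$ and the \emph{target} $w'_j$ are non-empty words of equal length, and $i_j\geq1$ is the \emph{distance}. The \emph{width} of $\rho$ is the largest $|w_j|$, and its \emph{range} is the largest $i_j$. With
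\[
W=\sum_j|w_j| \qquad\text{and}\qquad D=\sum_j i_j,
\]
the \emph{size} of $\rho$ is $n=2W+D$. Thus, distances are counted in unary throughout. The symbols occurring in $\rho$ are its \emph{letters}, and they form the set $\Sigma$. All other states are \emph{hidden}.

An automaton is \emph{compatible} with $\rho$ if $\Delta^{i_j}(w_j)$ is defined and equals $w_j'$ for all $j$. If there is such an automaton, $\rho$ is \emph{consistent}. In that case, $\st(\rho)$ and $\tr(\rho)$ denote the least number of states and the least number of transitions of a compatible automaton. These notions refer to one of the two models, and every statement below holds for each model. A state that is neither a letter nor a value of $\delta$ can be deleted. Therefore,
\begin{equation}\label{eq:sttr}
\st(\rho)\leq \tr(\rho)+|\Sigma|.
\end{equation}

\section{Minimum Interval Inference Problems}\label{sec:lower}

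This section gives lower bounds for the optimization version of interval inference.

\begin{problem}{Minimum $\ca$ (resp.\ $\oca$) Interval Inference Problem.}
For a consistent state interval set, find a compatible $\ca$ (resp.\ $\oca$) with as few states, or as few transitions, as possible.
\end{problem}

A linear lower bound already comes from a single cell.

\begin{proposition}\label{prop:prime}
For every prime $p$, the set $\rho=\{(0,1,1),(1,0,p-1)\}$ is consistent, has size $n=p+4$, and satisfies $\st(\rho)=\tr(\rho)=n-4$.
\end{proposition}

\begin{proof}
A single cell iterates a map on the states. Started in $0$, it must return to $0$ after $p$ steps, but not after one step. So its orbit is a cycle of length exactly $p$. Conversely, such a cycle, with $1$ following $0$, is compatible with $\rho$.
\end{proof}

For hardness results we need sets whose optimum is difficult to find. We will make a cellular automaton simulate a DFA. Transitions on hidden states cannot be prescribed directly, and the automaton might save states by spreading the DFA state over several cells. To prevent this, we supply one interval for every prefix of an input.

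Let $T\subseteq\{0,1\}^*$ be finite, non-empty, and closed under prefixes, and let $o\colon T\to\{0,1\}$. Denote by $\dfa(T,o)$ the least number of states of a DFA that accepts a word $x\in T$ if and only if $o(x)=1$. Let $e=\lambda$ for $\ca$, and let $e=\dollar$ be a third letter for $\oca$. The set $\rho(T,o)$ consists of the intervals
\[
I_x=\bigl(e\,x^R1,\ o(x)\,0^{|ex|},\ |ex|+1\bigr)\quad (x\in T)
\qquad\text{and}\qquad
(e\,y\,0,\ e\,y\,0,\ 1)\quad (y\in\{0,1\}^3).
\]
If the words in $T$ have length at most $L$, its size is at least $|T|$ and at most $O(|T|(L+1))$.

\begin{proposition}\label{prop:dfa}
The set $\rho=\rho(T,o)$ is consistent. It has a compatible automaton with $O(\dfa(T,o))$ states and transitions, and $\dfa(T,o)\leq 2\,\st(\rho)+1$.
\end{proposition}

\begin{proof}
Below, $a,b,c$ range over $\{0,1\}$. The eight intervals indexed by $y$ are equivalent to
\begin{align}
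&\delta(a,b,c)=\delta(\border,b,c)=b,\quad \delta(a,0,\border)=0 &&\text{for } \ca,\label{eq:basicca}\\
&\delta(a,b)=a,\quad \delta(\dollar,b)=\dollar,\quad \delta(0,\border)=0 &&\text{for } \oca.\label{eq:basicoca}
\end{align}

Consider a compatible $\ca$ with state set $Q$. For non-empty words in $T$, set
\[
h(x_1)=\delta(x_1,1,\border),\qquad h(x_1\cdots x_{s+1})=\delta\bigl(x_{s+1},x_s,h(x_1\cdots x_s)\bigr).
\]
We claim that, for all $x=x_1\cdots x_\ell\in T$ and $1\leq s\leq\ell$, these values are defined and
\[
\Delta^s(x^R1)=x_\ell\cdots x_s\ h(x_1\cdots x_s)\ 0^{s-1}.
\]
For $s=1$ this follows from~\eqref{eq:basicca}. Assume it for some $s$ and all words, and let $\ell>s$. In the next step, the cells holding $x_\ell,\dots,x_{s+1}$ are unchanged by~\eqref{eq:basicca}, and the cell holding $x_s$ enters $h(x_1\cdots x_{s+1})$. The last $s$ cells see only the word $x_s\,h(x_1\cdots x_s)\,0^{s-1}$ and the right boundary. By induction, this word is the next-to-last configuration of $I_{x_1\cdots x_s}$. The target of that interval shows that all $s$ cells enter $0$. This proves the claim.

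The last step of $I_x$ now gives $o(x)=\delta(\border,x_\ell,h(x))$. We obtain a suitable DFA from an initial state and the pairs $(a,q)\in\{0,1\}\times Q$. On input $b$, it moves from the initial state to $(b,\delta(b,1,\border))$, and from $(a,q)$ to $(b,\delta(b,a,q))$. Undefined moves are chosen arbitrarily. The initial state accepts if $o(\lambda)=1$, and $(a,q)$ accepts if $\delta(\border,a,q)=1$.

For a compatible $\oca$, set $h(\lambda)=\delta(1,\border)$ and $h(xb)=\delta(b,h(x))$. The same induction gives
\[
\Delta^{s+1}(\dollar x^R1)=\dollar\, x_\ell\cdots x_{s+1}\ h(x_1\cdots x_s)\ 0^s \qquad (0\leq s\leq \ell),
\]
because the last $s+1$ cells of this word enter $0$ in the last step of $I_{x_1\cdots x_s}$. Hence $o(x)=\delta(\dollar,h(x))$, and we obtain a DFA with state set $Q$.

Conversely, take a DFA for $(T,o)$ with initial state $z_0$ and transition function $\gamma$, whose states are new symbols. Let $\omega(z)$ be $1$ if $z$ accepts and $0$ otherwise. For all its states $z$ and $d\in\{0,\border\}$, extend~\eqref{eq:basicca} by
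\begin{gather*}
\delta(a,1,\border)=\gamma(z_0,a),\qquad \delta(a,b,z)=\gamma(z,a),\qquad \delta(b,z,d)=\delta(z,0,d)=0,\\
\delta(\border,1,\border)=\omega(z_0),\qquad \delta(\border,b,z)=\omega(z),
\end{gather*}
and extend~\eqref{eq:basicoca} by
\[
\delta(1,\border)=z_0,\qquad \delta(a,z)=\gamma(z,a),\qquad \delta(z,d)=0,\qquad \delta(\dollar,z)=\omega(z).
\]
These automata run through the configurations displayed above, with $h(x)$ the DFA state reached on $x$. So they are compatible with $\rho$.
\end{proof}

\begin{example}\label{ex:short}
Almost linearly many states can be necessary without long distances. Let $T$ contain all binary words of length at most $2^k+k$. For $|y|=2^k$ and $|i|=k$, let $o(yi)$ be the bit of $y$ with address $i$, and let $o$ be $0$ on shorter words. A DFA must distinguish all words $y$, so $\dfa(T,o)\geq 2^{2^k}$. The size of $\rho(T,o)$ satisfies $2^{2^k}\leq n=O(4^k2^{2^k})$. Thus, this set has width and range $O(\log n)$ and needs $\Omega(n/\log^2n)$ states.
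\end{example}

Next, we show that a polynomial-time algorithm gains little from the existence of a very small solution, unless $\mathsf{P}=\mathsf{NP}$. The argument on DFA adapts~\cite{cln} and the bound of Linial and Vazirani~\cite{lv} for graph products. We give it in full because we need prefix-closed samples.

\begin{theorem}\label{thm:np}
Let $0<\varepsilon<1/2$. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm distinguishes the following two cases for consistent state interval sets $\rho$ of size $n$.
\begin{enumerate}
\item Some compatible automaton has at most $n^\varepsilon$ states and at most $n^\varepsilon$ transitions.
\item Both $\st(\rho)$ and $\tr(\rho)$ are at least $n^{1-\varepsilon}$.
\end{enumerate}
This holds for width and range $O(\log n)$, with two letters for $\ca$ and three letters for $\oca$.
\end{theorem}

\begin{proof}
Let $\eta=\varepsilon/4$ and $k=\lceil4/\varepsilon\rceil$. Zuckerman~\cite{zuckerman} proved that, for every $\eta>0$, approximating the chromatic number $\chi$ of an $N$-vertex graph within $N^{1-\eta}$ is $\mathsf{NP}$-hard. An algorithm distinguishing $\chi\leq N^\eta$ from $\chi\geq N^{1-\eta}$ would give such an approximation, by answering $N^{1-\eta}$ or $N$, respectively. So it suffices to reduce this task to ours.

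Let $G=(V,E)$ have $N$ vertices, where $N$ is sufficiently large. Encode vertices and the numbers $1,\dots,k$ by blocks of $\lceil\log N\rceil$ bits. A \emph{test} is a word $u_1\cdots u_k\,i\,v$ of $k+2$ blocks, where $u_1,\dots,u_k\in V$, $1\leq i\leq k$, and the vertex $v$ is equal or adjacent to $u_i$. Let $T$ be the set of all prefixes of tests. Let $o$ be $1$ on the tests with $v=u_i$, and $0$ on the rest of $T$. The set $\rho=\rho(T,o)$ is computable in polynomial time. Its width and range are $O(\log N)$, and its size is $O(N^{k+1}\log^2N)$. In particular,
\[
N^k\leq n\leq N^{k+2}.
\]

Suppose $\chi\leq N^\eta$, and fix an optimal coloring. A DFA can store the colors of the completed blocks $u_j$, the number $i$, and the bits of the unfinished block. It accepts only at the end of the last block, and only if $v$ and $u_i$ have the same color. Hence $\dfa(T,o)=O(\chi^kN)$. Proposition~\ref{prop:dfa} gives an automaton with at most $N^{\eta k+2}\leq n^\varepsilon$ states and transitions.

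Now suppose $\chi\geq N^{1-\eta}$. For non-empty $U\subseteq V$, let $\alpha(U)$ be the size of a largest independent subset of $U$. Choose $U$ such that $\theta=|U|/\alpha(U)$ is maximal. Removing a largest independent set from any vertex set removes at least a $1/\theta$ fraction of it. Repeating this shows $\chi\leq\theta\ln N+1$.

Take any DFA for $(T,o)$. If two tuples $u,u'\in U^k$ lead to the same state, then no $u_i$ is adjacent to $u_i'$. Otherwise, the continuation $i\,u_i$ would be accepted after $u$ and rejected after $u'$. So the tuples leading to one state lie in a product of $k$ independent sets, and there are at most $\alpha(U)^k$ of them. Therefore,
\[
\dfa(T,o)\geq\theta^k\geq\left(\frac{\chi-1}{\ln N}\right)^k.
\]
By Proposition~\ref{prop:dfa} and~\eqref{eq:sttr}, both $\st(\rho)$ and $\tr(\rho)$ are at least $N^{(1-2\eta)k}$ for large $N$. This is at least $n^{1-\varepsilon}$, since $(1-2\eta)k\geq(1-\varepsilon)(k+2)$.
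\end{proof}

In particular, unless $\mathsf{P}=\mathsf{NP}$, neither measure can be approximated in polynomial time within $n^{1-\varepsilon}$ for any $\varepsilon>0$. For transitions, a stronger assumption gives a linear lower bound. Here, the alphabet is part of the input.

\begin{theorem}\label{thm:owf}
Assume that one-way functions exist. For every $\varepsilon>0$ there is a $c>0$ for which no polynomial-time algorithm solves the following task for all sufficiently large $n$: given a consistent set $\rho$ of size $n$ with $\tr(\rho)\leq n^\varepsilon$, construct a compatible automaton with at most $cn$ transitions. This holds even if $\rho$ has only one interval.
\end{theorem}

\begin{proof}
By~\cite{hill,ggm}, the assumption yields a polynomial-time computable family of functions $F_\sigma\colon\{0,1\}^\kappa\to\{0,1\}$, with $\sigma\in\{0,1\}^\kappa$, that is pseudorandom. That is, probabilistic polynomial-time oracle algorithms have negligible advantage in distinguishing $F_\sigma$, for random $\sigma$, from a uniformly random function. Let $\ell\geq\kappa$ be a polynomial bound on the number of gates, including inputs, of circuits for the $F_\sigma$. Put $b=\lfloor\log\kappa\rfloor$ and $m=\kappa^d$, where the constant $d$ is chosen below and $\kappa$ is large.

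The word $w$ consists of $m$ blocks of length $\ell$. Letter $i$ of block $j$ is the pair formed by $i$ and the $i$th bit of $j$. For a function $F$, let $w_F$ be the word of the same length that has at this place the single letter
\[
\bigl(F(j,i,1),\dots,F(j,i,b)\bigr)\in\{0,1\}^b.
\]
The three arguments are written in fields of $\lfloor\kappa/3\rfloor$ bits and padded with zeros.

For each $\sigma$, a $\ca$ with $\kappa^{O(1)}$ states transforms $w$ into $w_{F_\sigma}$ in exactly $\tau=O(\ell^3b)$ steps, where $\tau$ and the exponent are independent of $d$ and $\sigma$. To see this, let every cell store its position in the block, the elapsed time, its bit of $j$, a constant number of working bits, and $b$ output bits. All blocks follow the same fixed schedule. They evaluate the circuit $\ell b$ times, gate by gate, with one cell per gate. Each operand and each result is carried to its destination one cell per step. At time $\tau$, the cells erase everything except their output bits.

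For $\ca$, we use the interval $(w,w_F,\tau)$. For $\oca$, we use $(\diamond^\tau w,\,w_F\diamond^\tau,\,2\tau)$ with a new letter $\diamond$ that stands for the boundary. An $\oca$ simulates one $\ca$ step in two steps, shifting the configuration one cell to the left. First, each cell pairs its state with that of its right neighbor, reading $\border$ as $\diamond$. Then, a cell holding $(x,y)$ enters $\diamond$ if $y=\diamond$. Otherwise, it sees $(y,z)$ on its right and enters $\delta(x,y,z)$, reading $\diamond$ as $\border$.

Choose $d$ so large that $m\ell\leq n\leq3m\ell$ and that these automata have at most $n^\varepsilon$ transitions. Suppose the task can be solved for some $c\leq1$. Given an oracle $F$, we build the interval and run the algorithm for its polynomial time bound. We accept if it returns a compatible automaton with at most $cn$ transitions, which can be checked by simulation. Every $F_\sigma$ is accepted.

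For a random function $F$, the target is uniform among $2^{bm\ell}\geq2^{bn/3}$ words, while source and distance are fixed. Rename the states other than the possible letters. Then a table of at most $cn$ transitions is written over a fixed set of at most $5n$ symbols, so there are at most $n^{5cn}$ tables for large $n$. Each is compatible with at most one target. Since $\log n=O(b)$, we can fix $c>0$ such that $5c\log n\leq b/6$. Then $F$ is accepted with probability at most $2^{-bn/6}$, which contradicts pseudorandomness.
\end{proof}

\section{Interval Inference in Linear Size}\label{sec:upper}

We turn to the main result, which matches Proposition~\ref{prop:prime} and Theorem~\ref{thm:owf} up to constant factors.

\begin{theorem}\label{thm:main}
Every consistent state interval set of size $n$ has a compatible $\ca$ (resp.\ $\oca$) with $O(n)$ states and $O(n)$ transitions. The constants are absolute, and the automaton can be constructed in polynomial time.
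\end{theorem}

We prepare the proof in three steps. We construct a large compatible automaton, show that it is rigid, and select the states to be kept. Fix a consistent set $\rho$.

A \emph{site} of the $j$th diagram is a pair $(t,c)$ with $0\leq t\leq i_j$ and $1\leq c\leq|w_j|$. Sites of different diagrams are distinct, and there are $O(n^2)$ sites in all. A site is on the \emph{frame} if $t\in\{0,i_j\}$ or $c\in\{1,|w_j|\}$. At most $2W+2D\leq2n$ sites are on frames.

A \emph{labeling} assigns a symbol to each site such that rows $0$ and $i_j$ spell $w_j$ and $w'_j$. For $t\geq1$, the \emph{premise} of $(t,c)$ is the tuple of labels at $(t-1,c-1)$, $(t-1,c)$, $(t-1,c+1)$, with $\border$ outside the diagram. For $\oca$, the first entry is omitted. The entries of a premise are its \emph{arguments}. The \emph{rule} of a site consists of its premise and its own label, the \emph{result}. So a rule has four or three \emph{positions}. A labeling is \emph{deterministic} if equal premises have equal results. Its labels and rules are then the states and transitions of a compatible automaton.

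The first step is congruence closure~\cite{no}, which also underlies the algorithm of~\cite{kmrw}. We need an invariant of this process.

\begin{proposition}\label{prop:merge}
A deterministic labeling in which the number of distinct rules exceeds the number of hidden labels by at most $W$ can be computed in polynomial time.
\end{proposition}

\begin{proof}
Give each site outside the first and last rows its own hidden label. The inequality holds, because exactly $W$ further sites have a rule. Fix a compatible automaton $M$. We maintain that sites with equal labels hold equal states in the computations of $M$.

Suppose two rules have the same premise and different results $p$ and $q$. Then $M$ holds the same state at all sites labeled $p$ or $q$. So $p$ and $q$ are not both letters, and we may assume that $p$ is hidden. Replace $p$ by $q$ everywhere. This removes one hidden label. It also lowers the number of distinct rules by at least one, since the two rules become equal. Hence the inequality is preserved. After $O(n^2)$ replacements the labeling is deterministic. The procedure itself does not use $M$.
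\end{proof}

Let $g$ be this labeling. Until further notice, states and rules are those of $g$. For a set $X$ of states, an \emph{$X$-site} is a site $u$ with $g(u)\in X$.

\begin{property}\label{prop:count}
For every set $X$ of states and every position, at most $|X|+2n$ rules have a member of $X$ at that position.
\end{property}

\begin{proof}
Let $Z$ be the set of states that do not occur on a frame. At most $2D$ hidden states occur on frames. So there are at most $|Z|+2D+W\leq|Z|+2n$ rules. A site off the frame appears as the result of its own rule, and at each argument position in a rule of the next row. Thus, every state of $Z$ occurs at the given position in some rule. This accounts for at least $|Z|-|X|$ rules that have no member of $X$ there.
\end{proof}

Call a state \emph{regular} if it does not occur on a frame and, for each position, exactly one rule has it at that position. Let $B$ be the set of all other states. If $X$ is the set of states that occur at a given position in two or more rules, then $2|X|\leq|X|+2n$ by Property~\ref{prop:count}. Therefore, $|B|\leq 2n+4\cdot2n=10n$.

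Let $\Gamma(X)$ consist of $X$ and all states that occur in a rule together with a member of $X$. Property~\ref{prop:count} gives $|\Gamma(X)|=O(|X|+n)$. So any fixed number of applications of $\Gamma$ turns a set of size $O(n)$ into a set of size $O(n)$. We put
\[
S=\Gamma(B).
\]
All frame sites are $S$-sites, and all states outside $S$ are regular.

To treat both models together, we give the site $(t,c)$ the abscissa $x=c$ for $\ca$ and $x=2c+t$ for $\oca$, and we write it as $(t,x)$ from now on. Each diagram is then part of a lattice, namely $\mathbb{Z}^2$ for $\ca$ and $\{(t,x)\in\mathbb{Z}^2\mid t+x\text{ even}\}$ for $\oca$. In both cases, the premise of $(t,x)$ is read from its \emph{parents}, the lattice points $(t-1,x')$ with $|x'-x|\leq1$. The \emph{left} and \emph{right} parents are $(t-1,x-1)$ and $(t-1,x+1)$.

A \emph{step} is a vector that leads from a point to one of its parents, or back. Every step from a site off the frame leads to a site. Let $\|v\|$ be the least number of steps with sum $v$. Two points of the same diagram's lattice are \emph{near} if their difference $v$ satisfies $\|v\|\leq12$. For a lattice vector $(\tau,\xi)$, diagonal steps and at most one vertical step give
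\begin{equation}\label{eq:norm}
\max\{|\tau|,|\xi|\}\leq\|(\tau,\xi)\|\leq\max\{|\tau|,|\xi|\}+1.
\end{equation}

\begin{property}\label{prop:rigid}
Let $u$ and $u'$ be sites, possibly of different diagrams, with the same regular state. For every step $v$, the points $u+v$ and $u'+v$ are sites with the same state.
\end{property}

\begin{proof}
They are sites because $u$ and $u'$ are off the frame. If $v$ leads to a parent, then $u$ and $u'$ have the same rule, the only one with result $g(u)$. Otherwise, $u+v$ and $u'+v$ have the same rule, the only one with $g(u)$ at the argument position given by $v$.
\end{proof}

Next, we choose the \emph{anchors}. These are the states that signals will have to produce.

\begin{proposition}\label{prop:anchors}
There is a set $A$ of $O(n)$ regular states, computable in polynomial time, such that
\begin{enumerate}
\item[(A1)] no two distinct $A$-sites are near, and
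\item[(A2)] every $\Gamma^{24}(S)$-site is near an $(S\cup A)$-site.
\end{enumerate}
\end{proposition}

\begin{proof}
Call a site \emph{deep} if it is not near any $S$-site. A sequence of steps can leave a diagram only from its frame. So all points near a deep site $u$ are sites with regular states. If $g(u')=g(u)$, induction on $\|v\|$ with Property~\ref{prop:rigid} shows that $u'+v$ is a site and
\begin{equation}\label{eq:ball}
g(u'+v)=g(u+v)\qquad\text{for all } \|v\|\leq12.
\end{equation}
In particular, $u'$ is deep, and we may speak of deep states.

Two distinct sites $u$ and $u+v$ with the same deep state are not near. Otherwise, \eqref{eq:ball} would show that $u+2v,u+3v,\dots$ are all sites with that state, although the diagram is finite. Thus, each single deep state satisfies (A1).

Choose greedily a maximal set $A$ of deep states from $\Gamma^{24}(S)$ that satisfies (A1). It has size $O(n)$. Let $u$ be a site with state $q\in\Gamma^{24}(S)$. If $q$ is not deep or lies in $A$, then (A2) is clear for $u$. Otherwise, $A\cup\{q\}$ violates (A1), so some site with state $q$ is near an $A$-site. By~\eqref{eq:ball}, so is $u$.
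\end{proof}

Let $K_0=S\cup A$. Obtain $K_{i+1}$ from $K_i$ by adding the results of all rules with an argument in $K_i$, and put $K=K_{36}$. Since $K\subseteq\Gamma^{36}(S\cup A)$, we have $|K|=O(n)$. The states in $K$ and the $K$-sites are called \emph{kept}. A site that is not kept has a regular state.

\begin{proposition}\label{prop:kept}
The kept sites have the following properties.
\begin{enumerate}
\item[(K1)] If $a$ is an $(S\cup A)$-site and $u=a+(\tau,\xi)$ is a site with $1\leq\tau\leq36$ and $|\xi|\leq\tau$, then $u$ is kept and has a kept parent.
\item[(K2)] Every kept site outside row $0$ is an $A$-site or has a kept parent.
\end{enumerate}
\end{proposition}

\begin{proof}
For (K1), there is a path of $\tau$ steps from $a$ to $u$, all forward in time, along which the cell number changes monotonically. It stays in the diagram, and after $i$ steps it is at a $K_i$-site.

For (K2), let $u$ be a kept site outside row $0$ with $g(u)\notin A$. If $g(u)\notin S$, then $g(u)$ is the result of a rule with a kept argument. As $g(u)$ is regular, this is the rule of $u$.

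So let $g(u)\in S$. If $u$ belongs to the first or last cell, then the same cell in the previous row is a kept parent. Otherwise, all parents of $u$ are sites. Walk from $u$ for $24$ steps, alternately to the left and the right parent, and stop early on arriving at an $S$-site. The walk stays in the diagram, because frame sites are $S$-sites. If it arrives at an $S$-site, we apply (K1). If not, it ends at $u-(24,0)$, which is a $\Gamma^{24}(S)$-site. By (A2), this site is near an $(S\cup A)$-site $a$. By~\eqref{eq:norm}, we have $u=a+(\tau,\xi)$ with $|\xi|\leq12\leq\tau\leq36$, and (K1) applies again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We construct a deterministic labeling $f$ with $O(n)$ labels and rules. It agrees with $g$ on the kept sites. By (K2), only $A$-sites can lose all their parents when the other sites are erased. We send two signals to each $A$-site. One carries the name of the state, and the other counts down the remaining time. A premise that saw both signals throughout could cost a rule for every pair of a name and a time. So they run apart until their last two rows (see Figure~\ref{fig:tracks}).

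\begin{figure}[t]
\[
\begin{array}{l|cccccc}
 & x-1 & x & x+1 & x+2 & x+3 & x+4\\ \hline
t-6 & \cdot & \langle q,0\rangle & \cdot & \cdot & \cdot & [6]\\
t-5 & \langle q,1\rangle & \cdot & \cdot & \cdot & [5] & \cdot\\
t-4 & \cdot & \langle q,0\rangle & \cdot & \cdot & \cdot & [4]\\
t-3 & \langle q,1\rangle & \cdot & \cdot & \cdot & [3] & \cdot\\
t-2 & \cdot & \langle q,0\rangle & \cdot & [2] & \cdot & \cdot\\
t-1 & \langle q,1\rangle & \cdot & [1] & \cdot & \cdot & \cdot\\
t   & \cdot & q & \cdot & \cdot & \cdot & \cdot
\end{array}
\]
\caption{The name track and the clock track of an $A$-site $(t,x)$ with state $q$. Only diagonal steps are used, so the picture is valid for both models.}
\label{fig:tracks}
\end{figure}

\medskip\noindent\emph{The tracks.}
Let $(r_0,r_1,r_2,\dots)=(0,1,2,3,4,3,4,3,4,\dots)$. For an $A$-site $a=(t,x)$ and $s\geq0$, define
\[
\alpha_s=\bigl(t-s,\ x-(s\bmod2)\bigr),\qquad \beta_s=(t-s,\ x+r_s).
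\]
Both sequences start at $a$, and each further point is the left or right parent of its predecessor. The \emph{name track} of $a$ consists of $\alpha_1,\alpha_2,\dots$ up to, but excluding, the first kept site among them. The \emph{clock track} is obtained in the same way from $\beta_1,\beta_2,\dots$. The two tracks may differ in length and may be empty. They lie within the diagram, since $a$ is off the frame and frame sites are kept. We call $s$ the \emph{index} of $\alpha_s$ and $\beta_s$. The abscissas of these two points differ by $2$ for $s\in\{1,2\}$, and by $4$ for $s\geq3$.

We claim that two sites of one row that lie on tracks of different $A$-sites have abscissas differing by at least $3$. Suppose that this fails for $a=(t,x)$ and $a'=(t',x')$, with $t\leq t'$. The tracks of $a$ have abscissas between $x-1$ and $x+4$, and likewise for $a'$. Hence $|x-x'|\leq7$. By (A1) and~\eqref{eq:norm}, it follows that $t'>t+11$. The offending track of $a'$ reaches a row before row $t$, so it has a site in row $t+11$. The abscissa of this site differs from $x$ by at most $11$. By (K1), the site is kept, which is impossible for a site on a track. This proves the claim. In particular, all tracks are pairwise disjoint.

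\medskip\noindent\emph{The labeling.}
Using new symbols in the last three cases, define
\[
f(u)=\begin{cases}
g(u) & \text{if $u$ is kept},\\
\langle g(a),s\bmod2\rangle & \text{if $u$ has index $s$ on the name track of $a$},\\
{[s]} & \text{if $u$ has index $s$ on a clock track},\\
\square & \text{otherwise}.
\end{cases}
\]
This is a labeling, because frame sites are kept. There are at most $2|A|+n$ track labels, so $f$ has $O(n)$ labels.

Moreover, $f(u)$ depends only on $g(u)$. This is clear for kept sites. Let $g(u')=g(u)$, where $u=\alpha_s$ lies on the name track of $a$. The sites $\alpha_s,\dots,\alpha_1$ have regular states. By Property~\ref{prop:rigid}, following the same $s$ steps from $u'$ leads through the same states to a site $a'$ with $g(a')=g(a)$. So $u'$ has index $s$ on the name track of $a'$, and $f(u')=f(u)$. The same argument applies to clock tracks, and the case of $\square$ follows by exclusion.

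\medskip\noindent\emph{Sites with a kept parent.}
Let $u$ and $u'$ have the same premise under $f$, and let it contain a kept state $p$. Their rules under $g$ both have $p$ at the same argument position. If $p$ is regular, these rules coincide. If $p\in B$, then all states in both rules lie in $S$ and are kept. So the premises under $g$ are those under $f$, and again the rules coincide. In both cases $g(u)=g(u')$, and hence $f(u)=f(u')$.

Each rule of $f$ with a kept argument is the image of a rule of $g$ with a kept argument. By Property~\ref{prop:count}, there are at most $3(|K|+2n)=O(n)$ of them.

\medskip\noindent\emph{Sites without a kept parent.}
Such a site, if not in row $0$, does not belong to the first or last cell. So its premise consists of track labels and $\square$, and differs from all premises considered so far.

Give each track label a heading and a successor. The label $\langle q,1\rangle$ heads right, the label $\langle q,0\rangle$ heads left, and each is the successor of the other. The label $[s]$ heads right if $r_{s-1}>r_s$ and left otherwise, and for $s\geq2$ its successor is $[s-1]$. Thus, a track site of index $s$ heads toward the point of index $s-1$ of the same sequence.

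Let $u$ be a site outside row $0$ without a kept parent. We show that $f(u)$ can be read off its premise.
\begin{enumerate}
\item Suppose the right parent has label $[1]$. Then $u$ is an $A$-site. Its left parent is not kept, so it lies on the name track of $u$ and has label $\langle g(u),1\rangle$. This determines $f(u)=g(u)$.
\item Suppose the right parent has another label. Then $u$ is not an $A$-site, since otherwise this parent would have index $1$ on its clock track. By (K2), $u$ is not kept. If some parent lies on a track and heads toward $u$, then its index is at least $2$. So $u$ lies on the same track, and $f(u)$ is the successor of that parent's label. If there is no such parent, then $f(u)=\square$. Indeed, if $u$ had index $s$ on a track, then the point of index $s+1$ would be a parent of $u$. Not being kept, it would lie on that track and head toward $u$.
\end{enumerate}
Therefore, $f$ is deterministic.

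It remains to count these premises. The abscissas of the parents of a site differ by at most $2$. By the claim above, all track sites among them belong to the same $A$-site. So a premise contains at most one track label, unless its left and right arguments are $\langle q,1\rangle$ and $[1]$, or $\langle q,0\rangle$ and $[2]$. All remaining arguments are $\square$. This gives at most
\[
1+3(2|A|+n)+2|A|=O(n)
\]
premises.

Altogether, $f$ has $O(n)$ labels and rules, and they form a compatible automaton. The sets $B$, $S$, $A$, $K$ and the tracks are computed from $g$ in polynomial time by following their definitions.
\end{proof}

\begin{example}\label{ex:square}
Let $w$ consist of $m$ distinct letters, and let $w'$ be any permutation of $w$. The interval $(w,w',m)$ has size $n=3m$. When the algorithm of~\cite{kmrw} fills the diagram, every premise is new, and so every site receives a new state. Replacing the last row by $w'$ causes no further merging. The result has $m^2=n^2/9$ states and as many transitions, and it is the labeling $g$ above.

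Here, $B$ consists of the states on the frame. Our construction keeps only sites in a band of constant thickness along the frame. The rest of the diagram is blank, apart from $O(m)$ tracks. These tracks may be long, but every name track needs only a constant number of rules, and all clock tracks share the same $O(m)$ rules away from the kept sites and the name tracks.
\end{example}

\subsection{Partial Interval Inference in Linear Size}

The Partial Interval Inference Problem of~\cite{kmrw} asks for a compatible automaton that contains given transitions. Each prescribed transition adds only a constant to our bound.

\begin{theorem}
Let $\rho$ have size $n$, and let $\delta$ be a partial transition function with $d$ transitions. If some $\ca$ (resp.\ $\oca$) extending $\delta$ is compatible with $\rho$, then one with $O(n+d)$ states and transitions can be constructed in polynomial time.
\end{theorem}

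\begin{proof}
Let $p$ be a new letter. For each transition $\delta(x,y,z)=q$, add the interval
\[
\bigl(u\,y\,v,\ p^{|u|}\,q\,p^{|v|},\ 1\bigr).
\]
Here, $u=px$ if $x\neq\border$ and $u=\lambda$ otherwise, and $v=zp$ if $z\neq\border$ and $v=\lambda$ otherwise. For an $\oca$ transition $\delta(y,z)=q$, take $u=\lambda$. Every automaton compatible with the enlarged set extends $\delta$. The enlarged set is consistent: in a solution of the original problem, we may assume that $p$ is not a state, and we add it and map every tuple containing $p$ to $p$. Its size is $O(n+d)$, so Theorem~\ref{thm:main} applies.
\end{proof}

\section{Concluding Remarks}

By Proposition~\ref{prop:prime}, Bertrand's postulate, and Theorem~\ref{thm:main}, the largest values of $\st(\rho)$ and $\tr(\rho)$ over consistent sets of size at most $n$ are both $\Theta(n)$. Theorem~\ref{thm:main} also approximates both measures within a factor $O(n)$. By Theorem~\ref{thm:np}, the exponent cannot be lowered unless $\mathsf{P}=\mathsf{NP}$. The constants obtained by iterating $\Gamma$ are very large, and we have made no attempt to reduce them.

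If distances are written in binary, the size bound of Theorem~\ref{thm:main} remains valid with $n$ computed from their numerical values. Proposition~\ref{prop:prime} shows that the automaton may then have to be exponentially larger than its input.

Finally, the linear lower bound of Proposition~\ref{prop:prime} relies on one long distance. For three letters and logarithmic range, Example~\ref{ex:short} and Theorem~\ref{thm:main} place the worst-case number of states between $\Omega(n/\log^2n)$ and $O(n)$. We leave its exact order open.

\begin{thebibliography}{99}

\bibitem{bolt}
W.~Bo{\l}t, J.~M. Baetens \& B.~De Baets (2015): \emph{An evolutionary approach to the identification of cellular automata based on partial observations}. arXiv:1508.05752.

\bibitem{cln}
P.~Chalermsook, B.~Laekhanukit \& D.~Nanongkai (2014): \emph{Pre-reduction graph products: hardnesses of properly learning DFAs and approximating EDP on DAGs}. In: FOCS 2014, pp.~444--453.

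\bibitem{dys}
R.~C. Dumitru, R.~Yoshinaka \& A.~Shinohara (2026): \emph{Learning deterministic finite-state machines from the prefixes of a single string is NP-complete}. arXiv:2601.12621.

\bibitem{elser}
V.~Elser (2021): \emph{Reconstructing cellular automata rules from observations at nonconsecutive times}. Phys. Rev. E 104, 034301.

\bibitem{gold}
E.~M. Gold (1978): \emph{Complexity of automaton identification from given data}. Information and Control 37, pp.~302--320.

\bibitem{ggm}
O.~Goldreich, S.~Goldwasser \& S.~Micali (1986): \emph{How to construct random functions}. J. ACM 33, pp.~792--807.

\bibitem{hill}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin \& M.~Luby (1999): \emph{A pseudorandom generator from any one-way function}. SIAM J. Comput. 28, pp.~1364--1396.

\bibitem{kc}
V.~Kabanets \& J.-Y. Cai (2000): \emph{Circuit minimization problem}. In: STOC 2000, pp.~73--79.

\bibitem{km}
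M.~Kutrib \& A.~Malcher (2018): \emph{Cellular automata: descriptional complexity and decidability}. In: Reversibility and Universality, Springer, pp.~129--168.

\bibitem{kmrw}
M.~Kutrib, I.~McQuillan, P.~Raucci \& M.~Wendlandt (2026): \emph{Inductive inference of cellular automata}. In: AFL 2026. arXiv:2608.24240.

\bibitem{lv}
N.~Linial \& U.~Vazirani (1989): \emph{Graph products and chromatic numbers}. In: FOCS 1989, pp.~124--128.

\bibitem{mt}
J.~Mazoyer \& V.~Terrier (1999): \emph{Signals in one-dimensional cellular automata}. Theor. Comput. Sci. 217, pp.~53--80.

\bibitem{no}
G.~Nelson \& D.~C. Oppen (1980): \emph{Fast decision procedures based on congruence closure}. J. ACM 27, pp.~356--364.

\bibitem{pw}
L.~Pitt \& M.~K. Warmuth (1993): \emph{The minimum consistent DFA problem cannot be approximated within any polynomial}. J. ACM 40, pp.~95--142.

\bibitem{zuckerman}
D.~Zuckerman (2007): \emph{Linear degree extractors and the inapproximability of max clique and chromatic number}. Theory of Computing 3, pp.~103--128.

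\end{thebibliography}
\end{document}
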